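# The Optimal Dimension of Diffusion Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salhov, Bermanis, Wolf and Averbuch introduced diffusion representations. These maps into $\mathbb R^k$ preserve the diffusion distances of a measure-based kernel up to an additive error $\zeta$, wherever the stationary density exceeds a threshold. Their construction treats one diffusion step, and its length is a power of the ambient dimension.

We determine how short any such representation can be. When the error and the threshold are measured on their natural scales, the worst-case length is bounded independently of the ambient dimension, the measure and the bandwidth. For a fixed threshold it is of order $\zeta^{-1}$ at time $t=1$. At every fixed time $t\ge2$ it is of order $\zeta^{-2/3}$, up to a factor $\log^{1/3}(1/\zeta)$. Thus the second diffusion step lowers the exponent and no later step does. For measures in the unit ball and a fixed bandwidth, the order is instead exactly $\zeta^{-1/t}$. The lower bounds hold for arbitrary nonlinear maps.

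*Keywords:* diffusion distance, measure-based kernel, Gaussian mixtures, dimensionality reduction, lower bounds

## 1. Introduction

Diffusion maps [2] compare two data points through the distributions of random walks started from them. The resulting distances are approximated in a Euclidean space by discarding small eigenvalues of the transition operator. At time $t$ these eigenvalues are raised to the power $t$, so one expects longer diffusion to permit much shorter representations.

The measure-based Gaussian correlation (MGC) kernel [3] builds the walk from a probability measure that models the data. It has been used for grid-based discretization [4] and for compressed diffusion processes [5]. Salhov et al. [1] found its one-step distance in closed form when the measure is a Gaussian mixture model (GMM). Truncating a Taylor expansion after $l$ terms, they obtained a representation with additive error $\zeta$ at points of stationary density at least $\nu_{\min}$. Its length is of order $m^{l-1}$ in $\mathbb R^m$, where $l$ grows as $\zeta$ decreases. They proposed shortening it by random projections and extending it to $t>1$.

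General randomized methods have errors that decay like $k^{-1/2}$ in the number $k$ of coordinates. They include random Fourier features [6], their analyses for kernel distances [7, 8], and the Gaussian sketches of diffusion distances of Gilbert and O'Neill [9]. The resulting lengths are $\zeta^{-2}$ times a factor that depends on the size, dimension or covering numbers of the data. For approximating the Gaussian kernel on the whole space, the exponent 2 cannot be lowered [10]. We know of no earlier lower bound for the problem posed in [1].

In this paper we find the optimal exponents for that problem. They are $1$ at time one and $2/3$ at all later fixed times. The expected exponent $1/t$ is correct when the support has a fixed diameter in units of the bandwidth, but it fails in general. A small part of the walk can reach distant mixture components, which store information about the starting point for a long time.

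The exponents $1$ and $1/t$ follow from a short factorization and the determinant argument used for greedy reduced bases [11]. The exponent $2/3$ is the main result. Its upper bound uses the optimality condition for mixture likelihoods [12] and the variational method for Gaussian suprema [13]. It keeps a leading subspace exactly and sketches the rest, as is done in trace estimation [14].

Section 2 formulates the problem and Section 3 states the results. Sections 4 and 5 construct the representations. Section 6 gives the examples that prove the lower bounds.

## 2. Problem formulation and mathematical preliminaries

Throughout, $c$ and $C$ denote positive absolute constants, $t$ is a positive integer, and $\mathbb B(x,\rho)$ is a closed Euclidean ball.

### 2.1. Diffusion representations

Let $q$ be a Borel probability measure on $\mathbb R^m$, let $\varepsilon>0$, and put $g_r(z)\triangleq(\pi\varepsilon)^{-m/2}e^{-|z-r|^2/\varepsilon}$. The stationary density and the transition density of the MGC diffusion are
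$$\nu(x)\triangleq\int g_r(x)\,dq(r),\qquad p(x,y)\triangleq\frac1{\nu(x)}\int g_r(x)g_r(y)\,dq(r).$$
Let $p^{(t)}$ be the $t$-step density and let $H\triangleq L^2(\mathbb R^m)$. We always have $\|p^{(t)}(x,\cdot)\|_H\le\|g_0\|_H$ and $\nu\le g_0(0)$. We use these two bounds as units and define
$$F_t(x)\triangleq\frac{p^{(t)}(x,\cdot)}{\|g_0\|_H},\qquad d_t(x,y)\triangleq\|F_t(x)-F_t(y)\|_H,\qquad \bar\nu(x)\triangleq\frac{\nu(x)}{g_0(0)}.$$

A *$\zeta$-representation* of $X\subseteq\mathbb R^m$ at time $t$ is any map $f:X\to\mathbb R^k$ such that
$$\big|\,|f(x)-f(y)|-d_t(x,y)\big|\le\zeta,\qquad x,y\in X. \tag{2.1}$$
The map may depend on $q$, $\varepsilon$ and $t$, and it need not be continuous.

As in [1, Section 5], points of small stationary density are discarded, which leaves
$$X_\delta\triangleq\{x:\bar\nu(x)\ge\delta\}.$$
At $t=1$, Eq. (2.1) on $X_\delta$ is the requirement of [1] with accuracy $(2\pi\varepsilon)^{-m/4}\zeta$ and threshold $\nu_{\min}=(\pi\varepsilon)^{-m/2}\delta$. We study two quantities.

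- $K(\zeta,t,\delta)$ is the least $k$ such that $X_\delta$ has a $\zeta$-representation in $\mathbb R^k$ for every $m$, $\varepsilon$ and $q$.
- $K_{\rm ball}(\zeta,t,\varepsilon)$ is the least $k$ such that $\mathbb B(0,1)$ has one for every $m$ and every $q$ supported in $\mathbb B(0,1)$.

Dilating the space by $\lambda$ and multiplying $\varepsilon$ by $\lambda^2$ changes neither $d_t$ nor $\bar\nu$. In the proofs we therefore take $\varepsilon=2$, so that $g_r$ is the density of $N(r,I_m)$.

### 2.2. Operators and Gaussian sketches

If $u$ is a square-integrable function with values in a Hilbert space, then $h\mapsto\int hu\,d\mu$ is an operator on $L^2(\mu)$ with Hilbert–Schmidt norm $(\int\|u\|^2d\mu)^{1/2}$. The nuclear norm $\|\cdot\|_*$, which is the sum of the singular values, satisfies $\|M_1M_2\|_*\le\|M_1\|_{HS}\|M_2\|_{HS}$.

For a finite subset $S$ of a Hilbert space, let
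$$\mathcal W(S)\triangleq\mathbb E\max_{u\in S}|\langle\xi,u\rangle|,$$
where $\xi$ is a standard Gaussian vector in the span of $S$. This quantity is subadditive under unions and satisfies $\mathcal W(S-S)\le2\mathcal W(S)$. It does not increase when the elements of $S$ are multiplied by scalars in $[0,1]$. The Sudakov–Fernique inequality, applied to $S\cup(-S)$, gives $\mathcal W(LS)\le\|L\|\mathcal W(S)$ for every bounded operator $L$.

We also use the matrix deviation inequality [15]. If $S\subset\mathbb R^N$ and $\Gamma$ is an $\ell\times N$ matrix of independent standard Gaussians, then
$$\mathbb E\max_{u\in S}\big|\ell^{-1/2}|\Gamma u|-|u|\big|\le C\ell^{-1/2}\mathcal W(S). \tag{2.2}$$

## 3. Optimal dimension of the diffusion representation

**Theorem 3.1.** *Let $0<\delta\le1/4$.*

*(i) If $0<\zeta\le c$, then*
$$\frac c\zeta\le K(\zeta,1,\delta)\le\frac2{\delta\zeta}.$$

*(ii) If $t\ge2$ and $0<\zeta\le c\,t^{-5}$, then*
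$$c\left(\frac1{\zeta^2t}\right)^{1/3}\le K(\zeta,t,\delta)\le C\delta^{-C}e^{2\sqrt{\log(2/\delta)\log t}}\left(\frac{\log(2/\zeta)}{\zeta^2t}\right)^{1/3}.$$

*Both lower bounds hold for GMMs with a common spherical covariance, with the means and the analyzed points in the unit ball.*

For fixed $\delta$, part (ii) gives $K=\zeta^{-2/3+o(1)}t^{-1/3}$ uniformly for $2\le t\le(c/\zeta)^{1/5}$. The next theorem describes a fixed bandwidth and needs no threshold.

**Theorem 3.2.** *If $0<\varepsilon\le2$, $t\ge1$ and $0<\zeta^{1/t}\le c$, then*
$$c\,\zeta^{-1/t}\le K_{\rm ball}(\zeta,t,\varepsilon)\le2e^{8/\varepsilon}\zeta^{-1/t}.$$

## 4. Landmark diffusion representation

Define the unit vectors $\phi(r)\triangleq g_r/\|g_0\|_H$ and $\psi(r)\triangleq\phi(\sqrt2\,r)$. They satisfy
$$\langle\phi(r),\phi(r')\rangle=e^{-|r-r'|^2/4},\qquad\langle\psi(x),\psi(r)\rangle=\kappa(x,r)\triangleq e^{-|x-r|^2/2}.$$
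A step of the diffusion from $x$ draws $r$ from $dq_x(r)\triangleq\kappa(x,r)\,dq(r)/\bar\nu(x)$ and then draws the next point from $g_r$. This two-stage chain is known in sampling as the proximal sampler [16].

Let $T:L^2(q)\to L^2(\nu)$ be given by $Th(x)\triangleq\int h\,dq_x$. It is a conditional expectation for the joint law $g_r(x)\,dq(r)\,dx$, and its adjoint is $T^*u(r)=\int ug_r$. Hence $Q\triangleq T^*T$ is a self-adjoint Markov operator with $0\preceq Q\preceq I$. These operators act on $H$-valued functions coordinatewise.

Put $G_0\triangleq\phi$ and $G_t(r)\triangleq\int F_t(z)g_r(z)\,dz$. All values of $F_t$ and $G_t$ have norm at most one. The Markov property gives
$$F_t=TG_{t-1},\qquad G_t=Q^t\phi. \tag{4.1}$$
The operators $Au\triangleq\langle u,\psi(\cdot)\rangle$ from $H$ to $L^2(q)$ and $Bh\triangleq\int h\phi\,dq$ from $L^2(q)$ to $H$ have Hilbert–Schmidt norm one. Since $Q$ is self-adjoint, Eq. (4.1) yields
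$$F_t(x)=\bar\nu(x)^{-1}BQ^{t-1}A\psi(x). \tag{4.2}$$
In particular, $F_t$ is continuous.

Let $X\subseteq X_\delta$ be compact. Choose landmarks $z_1,z_2,\ldots\in X$ greedily, so that $F_t(z_j)$ is as far as possible from the span of $F_t(z_1),\ldots,F_t(z_{j-1})$. Denote this distance by $\eta_j$. Projecting $F_t$ onto the span of the first $k$ landmark vectors gives a $2\eta_{k+1}$-representation of $X$.

**Lemma 4.1.** *For all $j\ge1$, we have $\eta_j\le(\delta j)^{-1}\min\{1,\operatorname{tr}Q/j\}^{t-1}$.*

*Proof.* The $\eta_j$ are nonincreasing, and $\eta_1\cdots\eta_j$ is the volume of the parallelepiped spanned by $F_t(z_1),\ldots,F_t(z_j)$. The vectors $\psi(z_i)/\bar\nu(z_i)$ span a volume of at most $\delta^{-j}$.

An operator multiplies $j$-dimensional volumes by at most the product of its $j$ largest singular values. By the arithmetic–geometric mean inequality, this factor is at most $j^{-j/2}$ for each of $A$ and $B$, and at most $\min\{1,\operatorname{tr}Q/j\}^j$ for $Q$. Apply Eq. (4.2) and take $j$th roots. ∎

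The following inequality bounds $\operatorname{tr}Q$. It is also the key estimate in Section 5.

**Lemma 4.2.** *Let $\omega$ be a probability measure on $\mathbb R^m$. Put $\mu(z)\triangleq\int g_x(z)\,d\omega(x)$ and $V(r)\triangleq\int\kappa(x,r)^2d\omega(x)$. Then, for every $r$,*
$$V(r)\int\frac{g_r(z)^2}{\mu(z)}\,dz\le1.$$

*Proof.* By Cauchy–Schwarz, $V(r)^2/\mu(z)\le\int\kappa(x,r)^4g_x(z)^{-1}d\omega(x)$. Multiply by $g_r(z)^2$ and integrate over $z$. Since $\int g_r^2/g_x=e^{|x-r|^2}=\kappa(x,r)^{-2}$, the right side becomes $V(r)$. ∎

Finally, the threshold confines the analyzed domain to a few balls. Let $\rho\triangleq\sqrt{2\log(2/\delta)}$.

**Lemma 4.3.** *Every $x\in X_\delta$ satisfies $q(\mathbb B(x,\rho))\ge\delta/2$. The set $X_\delta$ is compact, and it is covered by at most $2/\delta$ balls of radius $2\rho$ centered in $X_\delta$.*

*Proof.* We have $\delta\le\bar\nu(x)\le q(\mathbb B(x,\rho))+\delta/2$. Hence a subset of $X_\delta$ with pairwise distances greater than $2\rho$ has at most $2/\delta$ points. A maximal such subset gives the cover. The set $X_\delta$ is closed because $\bar\nu$ is continuous. ∎

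*Proof of the upper bounds in Theorems 3.1(i) and 3.2.* For the first, apply Lemma 4.1 to $X_\delta$ with $k=\lfloor2/(\delta\zeta)\rfloor$.

For the second, the rescaled unit ball has squared diameter $8/\varepsilon$, so $\bar\nu\ge e^{-4/\varepsilon}$ on it. Lemma 4.2 with $\omega=q$ gives
$$\operatorname{tr}Q=\|T\|_{HS}^2=\iint\frac{g_r(z)^2}{\nu(z)}\,dz\,dq(r)\le e^{8/\varepsilon}.$$
Thus $2\eta_{k+1}\le2\big(e^{8/\varepsilon}/(k+1)\big)^t$, which is at most $\zeta$ for $k=\lfloor2e^{8/\varepsilon}\zeta^{-1/t}\rfloor$. ∎

### 4.1. Computing the landmark representation

Stop the selection early if some $\eta_j$ vanishes, and let $\mathcal G$ be the Gram matrix of the selected vectors. In coordinates, the representation is
$$f(x)=\mathcal G^{-1/2}\big(\langle F_t(z_i),F_t(x)\rangle\big)_{i\le k}.$$
For a GMM and $t=1$, these inner products have the closed form of [1, Theorem 3.1]. Embedding a point then takes $k$ evaluations of that formula and $O(k^2)$ further operations. For a finite dataset $X$, the selection is a pivoted Cholesky decomposition and takes $k$ passes over the data.

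## 5. Sketched diffusion representation

In this section $t\ge2$ and $0<\zeta<1$. The estimate of Lemma 4.1 does not improve with $t$ in general, because $\operatorname{tr}Q$ is not bounded in terms of $\delta$. We construct a different factorization, in which a nuclear operator acts on a set with small $\mathcal W$. Removing $\ell$ singular directions gains a factor $\ell^{-1}$, and sketching the remainder gains a further $\ell^{-1/2}$.

We first work in one ball of the cover in Lemma 4.3. Translate its center to the origin, so that $0\in X_\delta$, and put
$$U\triangleq\mathbb B(0,2\rho),\qquad R\triangleq2\rho+\sqrt{2\log\frac{16}{\delta\zeta}},\qquad v\triangleq\frac4{\delta t}\,e^{6\sqrt{\log(2/\delta)\log t}}.$$

**Lemma 5.1.** *There is $F^\circ\in H$ with $\|F^\circ\|\le1$ such that, for all $x\in U$,*
$$\int\|F_{t-1}(z)-F^\circ\|^2g_x(z)\,dz\le v.$$

*Proof.* By Eq. (4.1),
$$\begin{aligned}\iint\|F_{t-1}(z)-G_{t-1}(r)\|^2g_r(z)\,dz\,dq(r)&=\|F_{t-1}\|_{L^2(\nu;H)}^2-\|G_{t-1}\|_{L^2(q;H)}^2\\&=\langle\phi,Q^{2t-3}(I-Q)\phi\rangle_{L^2(q;H)}.\end{aligned}$$
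This is at most $1/(2t-2)\le1/t$, because $\lambda^j(1-\lambda)\le1/(j+1)$ on $[0,1]$. By Lemma 4.3, the inner integral is at most $2/(\delta t)$ at some $r_0\in\mathbb B(0,\rho)$.

Take $F^\circ\triangleq G_{t-1}(r_0)$ and $u\triangleq\|F_{t-1}-F^\circ\|^2/4$. Then $0\le u\le1$ and $\int ug_{r_0}\le1/(\delta t)$. For $\theta>0$, the norm of $g_x/g_{r_0}$ in $L^{1+\theta}(g_{r_0})$ is $e^{\theta|x-r_0|^2/2}$. Since $|x-r_0|\le3\rho$, Hölder's inequality gives
$$\int ug_x\le\Big(\int ug_{r_0}\Big)^{\theta/(1+\theta)}e^{9\theta\rho^2/2}\le\frac1{\delta t}\exp\Big(\frac{\log t}\theta+\frac{9\theta\rho^2}2\Big).$$
Choose $\theta=\sqrt{2\log t}/(3\rho)$. ∎

Let $q'$ be the restriction of $q$ to $\mathbb B(0,R)$. Choose a probability measure $\omega$ on $U$ that maximizes $\int\log V\,dq'$, where $V$ and $\mu$ are defined from $\omega$ as in Lemma 4.2. A maximizer exists by weak compactness and dominated convergence, since $e^{-(R+2\rho)^2}\le V\le1$ on $\mathbb B(0,R)$. Define
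$$h_x\triangleq\kappa(x,\cdot)/\sqrt V\in L^2(q').$$

**Lemma 5.2.** *For $x\in U$ we have $\|h_x\|\le1$. There is an operator $M:L^2(q')\to H$ with $\|M\|_*\le\sqrt v$ such that*
$$\tilde F(x)\triangleq F^\circ+\bar\nu(x)^{-1}Mh_x$$
*satisfies $\|F_t(x)-\tilde F(x)\|\le\zeta/8$ on $U\cap X_\delta$.*

*Proof.* Move $\omega$ along the segment towards the unit mass at $x$. The derivative of the objective at $\omega$ is $\int(\kappa(x,r)^2/V(r)-1)\,dq'(r)$, and it is nonpositive. Hence $\|h_x\|^2\le q'(\mathbb R^m)\le1$.

Define $M_2:L^2(q')\to L^2(\mu)$ and $M_1:L^2(\mu)\to H$ by
$$M_2h\triangleq\int h(r)\sqrt{V(r)}\,\frac{g_r}\mu\,dq'(r),\qquad M_1u\triangleq\int u(z)\big(F_{t-1}(z)-F^\circ\big)\mu(z)\,dz.$$
Lemma 4.2 gives $\|M_2\|_{HS}\le1$. Averaging Lemma 5.1 over $\omega$ gives $\|M_1\|_{HS}\le\sqrt v$. Therefore $M\triangleq M_1M_2$ has $\|M\|_*\le\sqrt v$, and
$$Mh_x=\int\kappa(x,r)\big(G_{t-1}(r)-F^\circ\big)\,dq'(r).$$
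By Eq. (4.1), the same integral against $q$ equals $\bar\nu(x)(F_t(x)-F^\circ)$. The error is thus at most $2\delta^{-1}e^{-(R-2\rho)^2/2}=\zeta/8$. ∎

The next lemma is proved in Appendix A.

**Lemma 5.3.** *For every finite $Z\subset U$, we have $\mathcal W(\{h_x:x\in Z\})\le C\delta^{-8}R$.*

*Proof of the upper bound in Theorem 3.1(ii).* By compactness, $X_\delta$ has a finite $\zeta/8$-net $Z$ with respect to $d_t$. Assign each point of $Z$ to a ball of the cover that contains it, and define $\tilde F$ at that point by Lemma 5.2 for that ball.

Fix $\ell\ge1$. From each ball take the vector $F^\circ$ and the $\ell$ leading left singular vectors of $M$ (all of them if there are fewer). Let $\Pi$ be the orthogonal projection onto the span of all these vectors. Its rank is at most $2(\ell+1)/\delta$, and $\|(I-\Pi)M\|\le\sqrt v/\ell$ for each ball. By Lemma 5.3 and Section 2.2, the set $S\triangleq(I-\Pi)\tilde F(Z)$ satisfies
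$$\mathcal W(S-S)\le2\cdot\frac2\delta\cdot\frac{\sqrt v}{\delta\ell}\cdot C\delta^{-8}R.$$

By Eq. (2.2), some linear map $L$ from the span of $S$ to $\mathbb R^\ell$ changes every distance in $S$ by at most $C\delta^{-10}R\sqrt v\,\ell^{-3/2}$. This is at most $\zeta/2$ for
$$\ell=\Big\lceil\big(2C\delta^{-10}R\sqrt v/\zeta\big)^{2/3}\Big\rceil.$$
Define $f\triangleq\big(\Pi\tilde F,\;L(I-\Pi)\tilde F\big)$ on $Z$. Since $\beta\mapsto\sqrt{\alpha^2+\beta^2}$ is 1-Lipschitz, $f$ preserves the distances of $\tilde F$ up to $\zeta/2$. It therefore preserves $d_t$ on $Z$ up to $3\zeta/4$.

Extend $f$ to $X_\delta$ by using a nearest point of $Z$. The result is a $\zeta$-representation of dimension at most $5\ell/\delta$. Substituting $v$, and using $R^2\le C\log(2/\delta)\log(2/\zeta)$ and $\zeta^2t\le1$, gives the stated bound. ∎

## 6. Lower bounds

Both examples come from one family of measures. Let $[r]$ be the unit mass at $r$, and let $e_1,\ldots,e_m$ be the standard basis. For $0<b<a$ and $w\triangleq1/(8m)$, put
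$$q\triangleq\tfrac12[0]+w\sum_{i=1}^m\big([be_i]+[-be_i]+[ae_i]+[-ae_i]\big). \tag{6.1}$$
The analyzed domain is the cube $Y\triangleq\{\pm m^{-1/2}\}^m$. By symmetry $\bar\nu$ is constant on $Y$, and its value is at least $e^{-1/2}/2>1/4$. Hence $Y\subset X_\delta$ for all $\delta\le1/4$.

Let $\gamma$ be the standard normal density on $\mathbb R$. Below, $\alpha$ and $\beta$ range over $\{b,a\}$. Put
$$D_\alpha(z)\triangleq\gamma(z-\alpha)-\gamma(z+\alpha),\qquad\nu_1(z)\triangleq(1-4w)\gamma(z)+w\sum_\alpha\big(\gamma(z-\alpha)+\gamma(z+\alpha)\big).$$
The function $\nu_1$ is the marginal of $\nu$ in one coordinate. The first lemma shows that the diffusion geometry of $Y$ is exactly a scaled Euclidean cube.

**Lemma 6.1.** *There is a $2\times2$ matrix $J$ with*
$$J_{\alpha\beta}\ge w\int_0^\infty\frac{D_\alpha(z)D_\beta(z)}{\nu_1(z)}\,dz>0 \tag{6.2}$$
*such that the following holds for every $t\ge1$. On $Y$ we have $d_t(x,y)=\lambda_t|x-y|$, where, for both values of $\beta$,*
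$$\lambda_t\ge wb\,e^{-(1+b^2)/2}\,(J^{t-1})_{b\beta}\,\sqrt{2-2e^{-\beta^2}}. \tag{6.3}$$

*Proof.* Let $\sigma_{i,\alpha}\triangleq[\alpha e_i]-[-\alpha e_i]$. On $Y$ we have $e^{\pm\alpha x_i}=\cosh(\alpha/\sqrt m)\pm x_i\sqrt m\sinh(\alpha/\sqrt m)$. Hence, for $x,y\in Y$,
$$q_x-q_y=\sum_i(x_i-y_i)\sum_\alpha u_\alpha\sigma_{i,\alpha},$$
where
$$u_\alpha\triangleq\frac w{\bar\nu(x)}e^{-(1+\alpha^2)/2}\sqrt m\sinh\frac\alpha{\sqrt m}\ge w\alpha e^{-(1+\alpha^2)/2}.$$

The chain $Q$ moves from an atom $r$ to an atom $r'$ with probability $q(\{r'\})\int g_rg_{r'}/\nu$. It commutes with coordinate reflections and permutations. Thus $\sigma_{i,\alpha}Q$ is odd in the $i$th coordinate, and it vanishes on all atoms off the $i$th axis. It follows that $\sigma_{i,\alpha}Q=\sum_\beta J_{\alpha\beta}\sigma_{i,\beta}$, with $J$ independent of $i$.

Write $z=(z_1,z')$, and let $\gamma_{m-1}$ be the standard normal density on $\mathbb R^{m-1}$. Folding the integral along $z_1=0$ gives
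$$J_{\alpha\beta}=w\int\frac{(g_{\alpha e_1}-g_{-\alpha e_1})\,g_{\beta e_1}}\nu=w\int_0^\infty D_\alpha(z_1)D_\beta(z_1)\int\frac{\gamma_{m-1}(z')^2}{\nu(z_1,z')}\,dz'\,dz_1.$$
By Cauchy–Schwarz, the inner integral is at least $1/\nu_1(z_1)$. This proves Eq. (6.2).

Let $\Delta_{i,\beta}\triangleq\phi(\beta e_i)-\phi(-\beta e_i)$. By Eq. (4.1), $F_t(x)=\int\phi\,d(q_xQ^{t-1})$, so
$$F_t(x)-F_t(y)=\sum_i(x_i-y_i)\sum_{\alpha,\beta}u_\alpha(J^{t-1})_{\alpha\beta}\Delta_{i,\beta}.$$
The inner product $\langle\Delta_{i,\alpha},\Delta_{j,\beta}\rangle$ is zero for $i\ne j$. For $i=j$ it equals $2e^{-(\alpha-\beta)^2/4}-2e^{-(\alpha+\beta)^2/4}>0$. Hence the inner sums are orthogonal vectors with a common norm $\lambda_t$. All terms in the expansion of $\lambda_t^2$ are nonnegative, and keeping one of them gives Eq. (6.3). ∎

A standard packing argument, given in Appendix B, turns this into a bound on the dimension.

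**Lemma 6.2.** *If $\zeta\le\lambda_t/4$, then every $\zeta$-representation of $Y$ at time $t$ has dimension at least $m/20$. This conclusion and the inclusion $Y\subset X_{1/4}$ also hold for the GMM $q*N(0,\theta I_m)$, for all sufficiently small $\theta>0$.*

### 6.1. Example I: Components within one bandwidth

Take $b=1/2$ and $a=1$. By Eq. (6.2) and Cauchy–Schwarz,
$$J_{bb}\ge\frac w2\int_{\mathbb R}\frac{D_b^2}{\nu_1}\ge\frac w2\cdot\frac{\big(\int zD_b(z)\,dz\big)^2}{\int z^2\nu_1(z)\,dz}=\frac w2\cdot\frac1{1+5w/2}\ge\frac w4.$$
Since $\frac12e^{-5/8}\sqrt{2-2e^{-1/4}}>\frac18$, Eq. (6.3) with $\beta=b$ gives $\lambda_t\ge\frac12(32m)^{-t}$.

Lemma 6.2 therefore applies with $m=\lfloor\zeta^{-1/t}/256\rfloor$, whenever this number is positive. The atoms and $Y$ lie in the unit ball, and they stay there after rescaling to any $\varepsilon\le2$. This proves the lower bounds in Theorems 3.1(i) and 3.2. ∎

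### 6.2. Example II: Relays and traps

In Example I, every step costs a factor of order $1/m$. We now choose the radii so that all steps after the second together cost only a constant. The atoms $\pm be_i$ act as relays, which receive a bias from the sign of $x_i$. They pass it to the atoms $\pm ae_i$, which are far enough out to trap the walk for $t$ steps.

Let $t\ge2$ and $m\ge t^3$, and set
$$s\triangleq\sqrt{2\log t},\qquad\tau\triangleq\sqrt{2\log(t/w)},\qquad b\triangleq\tau/2,\qquad a\triangleq\tau+s.$$

**Lemma 6.3.** *For these radii, $\lambda_t\ge m^{-3/2}t^{-1/2}/6000$.*

*Proof.* Since $t/w\ge t^4$, we have $b\ge s>1$. Restrict the integral in Eq. (6.2) to $z=\tau+u$ with $u\ge0$. Using $(\tau^2-s^2)/2=\log(1/w)$, we obtain
$$\gamma(z-a)=\gamma(u-s),\qquad\gamma(z-b)=\gamma(u+b)\le\gamma(u+s),\qquad\gamma(z)\le w\gamma(u+s).$$
Also $\gamma(z+\alpha)\le\gamma(z)$. Therefore
$$\nu_1(z)\le w\big(\gamma(u-s)+2\gamma(u+s)\big)\le3w\gamma(u-s). \tag{6.4}$$
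Next, $D_\alpha(z)=\gamma(z-\alpha)(1-e^{-2\alpha z})$ and $e^{-2\alpha z}\le e^{-\tau^2}\le1/(4t)$. Hence
$$D_\alpha(z)D_\beta(z)\ge\Big(1-\frac1{2t}\Big)\gamma(z-\alpha)\gamma(z-\beta). \tag{6.5}$$

Let $\bar\Phi(y)\triangleq\int_y^\infty\gamma$. We use the standard bounds $\gamma(y)/(2y)\le\bar\Phi(y)\le e^{-y^2/2}/2$, valid for $y\ge1$. Equations (6.4) and (6.5) give
$$J_{ba}\ge\frac34\cdot\frac13\,\bar\Phi(b)\ge\frac{e^{-b^2/2}}{21\,b}.$$
Together with the inequality $y^2/(y+y')\ge y-y'$ for $y,y'>0$, they also give
$$J_{aa}\ge\Big(1-\frac1{2t}\Big)\int_0^\infty\big(\gamma(u-s)-2\gamma(u+s)\big)du=\Big(1-\frac1{2t}\Big)\big(1-3\bar\Phi(s)\big)\ge1-\frac2t.$$

Consequently $(J^{t-1})_{ba}\ge J_{ba}J_{aa}^{t-2}\ge e^{-2}J_{ba}$. Apply Eq. (6.3) with $\beta=a$, for which the square root exceeds one. Since $e^{-b^2}=(w/t)^{1/2}$,
$$\lambda_t\ge\frac{we^{-b^2}}{21e^{5/2}}=\frac{(8m)^{-3/2}t^{-1/2}}{21e^{5/2}}\ge\frac{m^{-3/2}t^{-1/2}}{6000}.\qquad∎$$

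*Proof of the lower bound in Theorem 3.1(ii).* Suppose that $24000\,\zeta t^5\le1$, and take
$$m=\big\lfloor(24000\,\zeta\sqrt t)^{-2/3}\big\rfloor.$$
Then $m\ge t^3$, and Lemma 6.3 gives $\zeta\le\lambda_t/4$. By Lemma 6.2, every $\zeta$-representation has dimension at least $m/20\ge c(\zeta^2t)^{-1/3}$. Dilation by $1/a$ places the means and $Y$ in the unit ball. ∎

After this dilation the bandwidth is $\varepsilon=2/a^2$, which is of order $1/\log(1/\zeta)$. Hence, for any fixed $t\ge2$, the factor $e^{8/\varepsilon}$ in Theorem 3.2 cannot be replaced by $e^{o(1/\varepsilon)}$, even if only points of $X_{1/4}$ are represented.

## 7. Conclusions

The density threshold used in [1] to control a Taylor remainder already bounds the length of the best diffusion representation, independently of the ambient dimension. At time one, greedy landmarks and the closed-form inner products of [1] attain the optimal order $\zeta^{-1}$. At later fixed times, a random projection of the residual attains the optimal exponent $2/3$. A mixture with $4m+1$ components shows that neither further diffusion steps nor any nonlinear construction can lower this exponent.

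### 7.1. Future work

For fixed $t\ge2$ and $\delta$, our bounds differ by a factor of order $\log^{1/3}(1/\zeta)$. We have not determined the optimal dependence on $\delta$, which matters when the data are spread over many bandwidths. The range $t\gg\zeta^{-1/5}$ is also open, since Example II needs $m\ge t^3$. Finally, Section 5 proves existence only, and an efficient construction for GMMs at times $t\ge2$ remains to be found.

## Appendix A. Proof of Lemma 5.3

Write $h_x=e^{-|x|^2/2}\tilde h_x$, where $\tilde h_x(r)\triangleq e^{\langle x,r\rangle}h_0(r)$. It suffices to bound $\mathcal W(\{\tilde h_x:x\in Z\})$. By Lemma 5.2, $\|\tilde h_x\|^2\le e^{4\rho^2}=(2/\delta)^8$ on $U$.

Let $N_x$ be the law $N(x,R^{-2}I_m)$. For $y\in\mathbb R^m$, define $\chi_y\in L^2(q')$ by
$$\chi_y(r)\triangleq e^{\langle y,r\rangle-|r|^2/(2R^2)}h_0(r).$$
Since $q'$ is supported in $\mathbb B(0,R)$, Gaussian integration gives, for $x\in U$,
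$$\int\chi_y\,dN_x(y)=\tilde h_x,\qquad\int\|\chi_y\|^2dN_x(y)=\int e^{|r|^2/R^2}\tilde h_x(r)^2dq'(r)\le e\,(2/\delta)^8. \tag{A.1}$$

Let $\xi$ be a standard Gaussian vector in the span of $\{\tilde h_x:x\in Z\}$, and put
$$\varphi_\pm(y)\triangleq\pm R\langle\xi,\chi_y\rangle-\tfrac12R^2\|\chi_y\|^2,\qquad I_\pm\triangleq\int e^{\varphi_\pm}dN_0.$$
The variable $\langle\xi,\chi_y\rangle$ is a centered Gaussian with variance at most $\|\chi_y\|^2$. Hence $\mathbb EI_\pm\le1$. For each realization of $\xi$ and each $x\in U$, Jensen's inequality gives
$$\int\varphi_\pm\,dN_x\le\int\log\frac{dN_x}{dN_0}\,dN_x+\log I_\pm\le2\rho^2R^2+\log I_\pm.$$
Combining this with Eq. (A.1), we obtain
$$R\max_{x\in Z}|\langle\xi,\tilde h_x\rangle|\le\tfrac e2R^2(2/\delta)^8+2\rho^2R^2+\log(I_++I_-).$$
The last term has expectation at most $\log2$. Taking expectations and dividing by $R\ge1$ proves the lemma. ∎

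## Appendix B. Proof of Lemma 6.2

Write $\lambda=\lambda_t$. We first show that $k\ge m/20$ whenever $f:Y\to\mathbb R^k$ satisfies
$$\big|\,|f(x)-f(y)|-\lambda|x-y|\,\big|\le\lambda/2,\qquad x,y\in Y. \tag{B.1}$$
Let $Y'\subseteq Y$ be a maximal set whose points pairwise differ in more than $m/4$ coordinates. By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains at most a fraction $e^{-m/8}$ of the cube. Hence $|Y'|\ge e^{m/8}$.

Distinct points of $Y'$ satisfy $1\le|x-y|\le2$, so the distances between their images lie in $[\lambda/2,5\lambda/2]$. The open balls of radius $\lambda/4$ around the images are disjoint and lie in one ball of radius $11\lambda/4$. Comparing volumes gives $e^{m/8}\le11^k$, and so $k\ge m/20$. This proves the claim for $q$.

Now let $p_\theta$ be the transition density for $q*N(0,\theta I_m)$. As $\theta\to0$, this measure converges weakly to $q$. Thus its stationary density converges pointwise to $\nu$, and $p_\theta\to p$ pointwise. By Scheffé's lemma, $p_\theta(x,\cdot)\to p(x,\cdot)$ in $L^1$ for every $x$.

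All transition densities are bounded by $g_0(0)$. The identity
$$p_\theta^{(t)}(x,y)=\int p_\theta(x,z)\,p_\theta^{(t-1)}(z,y)\,dz$$
therefore shows, by induction and dominated convergence, that $p_\theta^{(t)}\to p^{(t)}$ pointwise. Scheffé's lemma and the uniform bound then give $p_\theta^{(t)}(x,\cdot)\to p^{(t)}(x,\cdot)$ in $H$.

Since $Y$ is finite, for small $\theta$ all its diffusion distances change by at most $\lambda/4$, and $\bar\nu>1/4$ still holds on $Y$. Every $\zeta$-representation for the GMM then satisfies Eq. (B.1). ∎
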